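\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\PP{\mathbb{P}}
\newcommand\Sp{\mathcal{S}^2}
\newcommand\UU{\mathcal{U}}
\newcommand\ZZ{\mathcal{Z}}
\newcommand\HH{\mathcal{H}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Max}{Max}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Large deviations for the zeros of random polynomials:\\ real coefficients in a complex basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
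Under the assumptions of Zeitouni and Zelditch, we study large deviations for the zeros of polynomials with real Gaussian coefficients in an orthonormal basis which need not be real. Let $I$ be the rate function for complex coefficients. In every basis, a distribution of zeros which can occur costs between $I/2$ and $I$. In almost every basis we prove a full large deviation principle: the rate is $I$ if at least half of the zeros lie where their weighted potential is maximal, and the other distributions cannot occur at all. For monomials with random phases and a rotation invariant scalar product, we find a different constraint and a different rate. In this last model the cost is determined on a class of measures containing all radial measures and all measures with bounded density.
\end{abstract}
\tableofcontents

\section{Introduction}

Let $(R_0,\dots,R_n)$ be an orthonormal basis of $\CC_n[X]$ for the scalar product
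\begin{equation}\label{scal}
\langle P,Q\rangle=\int P(z)\overline{Q(z)}e^{-n\phi(z)}d\nu(z),
\end{equation}
and let $a_0,\dots,a_n$ be independent \emph{real} standard Gaussian variables. We are interested in the random polynomial $P_n$ and in the empirical measure of its zeros:
\[
P_n=a_0R_0+\dots+a_nR_n,\qquad \mu_n=\frac1n\sum_{i=1}^n\delta_{z_i}.
\]
The basis may depend on $n$. We consider three ways of choosing it:
\begin{center}
\begin{tabular}{l@{\hspace{1cm}}l}
Arbitrary basis & any orthonormal basis\\
Generic basis & a sample of the Haar measure on orthonormal bases\\
Random phases & $R_k=e^{i\theta_k}X^k/\|X^k\|$, with $\theta_k$ i.i.d.\ uniform on $[0,2\pi]$
\end{tabular}
\end{center}
In the last two cases the basis is drawn once and then frozen. The symbol $\PP$ refers to the $a_k$ only, and $\mathbf P$ refers to the choice of the bases.

With complex Gaussian coefficients the law of $P_n$ does not depend on the basis, and Zeitouni and Zelditch \cite{ZZ} proved a large deviation principle with speed $n^2$. We call $I$ its rate function. Butez \cite{But} treated real coefficients when the $R_k$ are real polynomials. The rate is then $I/2$ on measures invariant under conjugation, and is infinite elsewhere. Ghosh and Zeitouni \cite{GZ} obtained the rate $I/2$ for Kac polynomials with exponential coefficients, on a smaller set described by Bergweiler and Eremenko \cite{BE}. Butez and Zeitouni \cite{BZ} extended these results to many other coefficient densities. All these proofs start from an explicit law of the zeros. To our knowledge, all previous large deviation principles with real coefficients require a real basis.

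We ask what becomes of the factor $1/2$ and of the symmetry constraint in the case left aside in \cite{But}, where the basis is not real. The polynomial still lives in a real subspace of half the dimension,
\[
V_n=\RR R_0+\dots+\RR R_n,
\]
but its zeros have no visible symmetry. We will see that in a generic basis the number $1/2$ disappears from the rate and reappears as a threshold in the constraint.

\subsection*{Assumptions and the complex case}

We identify $\CC\cup\{\infty\}$ with the sphere $\Sp$ of diameter $1$, with chordal distance
\[
[z,w]=\frac{|z-w|}{\sqrt{(1+|z|^2)(1+|w|^2)}}.
\]
Let $\nu$ be a probability measure on $\CC$ and let $K$ be the closure of its support in $\Sp$. In the whole article we make the following assumptions:
\begin{itemize}
\item $\phi(z)-\log(1+|z|^2)$ agrees on the support of $\nu$ with a smooth function $\psi$ on $\Sp$;
\item $K$ is non-thin at each of its points;
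\item (Bernstein--Markov property) for each $\eps>0$ there is $C_\eps$ such that $|P|^2e^{-n\phi}\le C_\eps e^{\eps n}\|P\|^2$ on the support of $\nu$, for all $n$ and all $P\in\CC_n[X]$.
\end{itemize}
They hold in the Kac case, where $\phi=0$ and $\nu$ is the uniform measure $\nu_S$ on the unit circle $S$. They also hold in the elliptic case, where $\psi=0$ and $\nu$ is the uniform measure $\omega$ on $\Sp$.

For $\mu\in\mathcal M_1(\Sp)$ and for a function $u$ on $\Sp$ we set
\[
G_\mu(z)=\int\log[z,w]^2d\mu(w),\qquad J(u)=\sup_K(u-\psi),\qquad u_\mu=G_\mu-J(G_\mu),
\]
\[
I(\mu)=J(G_\mu)-\frac12\int G_\mu\,d\mu-\kappa,
\]
where the constant $\kappa$ is such that $\min I=0$. The space $\mathcal M_1(\Sp)$ carries the weak topology and the bounded Lipschitz metric $d$. We use the following known result.

\begin{theorem}[Zeitouni--Zelditch \cite{ZZ}, see also \cite{But}]\label{thmZZ}
The function $\mu\mapsto J(G_\mu)$ is finite and continuous. With complex Gaussian coefficients, the empirical measures of the zeros satisfy a large deviation principle in $\mathcal M_1(\Sp)$ with speed $n^2$ and convex rate function $I$.
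\end{theorem}

\subsection*{Arbitrary basis}

For a nonzero $P\in\CC_n[X]$, let $\mu_P$ be the empirical measure of its $n$ zeros, of which $n-\deg P$ are at infinity. Let $\ZZ_n=\{\mu_P\mid P\in V_n\setminus\{0\}\}$.

\begin{definition}[Attainable and forbidden measures]
A measure $\mu$ is attainable if $d(\mu,\ZZ_n)\to0$. It is forbidden if $\varliminf d(\mu,\ZZ_n)>0$.
\end{definition}

A small ball around a forbidden measure has probability exactly zero for large $n$.

\begin{theorem}[Bounds valid in every basis]\label{thmany}
For every sequence of orthonormal bases and every Borel set $\mathcal A\subset\mathcal M_1(\Sp)$,
\begin{align*}
\varlimsup_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in\mathcal A)&\le-\frac12\inf_{\mathrm{Clo}\,\mathcal A}I,\\
\varliminf_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in\mathcal A)&\ge-\inf\{I(\mu)\mid\mu\in\mathrm{Int}\,\mathcal A,\ \mu\text{ attainable}\}.
\end{align*}
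\end{theorem}

Real bases show that the constant in the first bound is optimal. The next theorem shows the same for the second bound.

\subsection*{Generic basis}

The \emph{contact set} of $\mu$ is the compact set on which the supremum in $I(\mu)$ is reached:
\[
K_\mu=\{z\in K\mid u_\mu(z)=\psi(z)\}.
\]
We define $\ZZ=\{\mu\in\mathcal M_1(\Sp)\mid\mu(K_\mu)\ge1/2\}$.

\begin{theorem}[Large deviation principle in a generic basis]\label{thmhaar}
Suppose that for each $n$ the basis is Haar distributed. The following holds $\mathbf P$-almost surely.
\begin{enumerate}
\item The measures of $\ZZ$ are attainable and all the others are forbidden. The sets $\ZZ_n$ converge to the compact set $\ZZ$ in Hausdorff distance.
\item The sequence $(\mu_n)$ satisfies a large deviation principle in $\mathcal M_1(\Sp)$ with speed $n^2$ and good rate function
\[
I_{\mathrm{gen}}(\mu)=\begin{cases}I(\mu)&\text{if }\mu(K_\mu)\ge1/2,\\ \infty&\text{otherwise.}\end{cases}
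\]
\end{enumerate}
\end{theorem}

The idea is that $n+1$ real parameters allow one to place half of the zeros at will. The other half is then forced into equilibrium in the field of the first half.

Unlike $I$, the function $I_{\mathrm{gen}}$ need not be convex. In the elliptic case, take $u_\mu=-\eps\chi$, where $\eps$ is small and $\chi\ge0$ is smooth and positive exactly on a cap of area $2/5$. Then $\mu(K_\mu)=3/5$. The average of two such measures with antipodal caps gives mass $1/5$ to its contact set.

\subsection*{Monomials with random phases}

Suppose now that $\phi$ and $\nu$ are invariant under the rotations $z\mapsto e^{it}z$, so that the monomials are orthogonal. In the Kac case the model is $\sum a_ke^{i\theta_k}X^k$. For a potential $u$ we set
\[
u^*(z)=\max_tu(e^{it}z),\qquad \Max_r(u)=\{t\in\RR/2\pi\mathbb Z\mid u(re^{it})=u^*(r)\}.
\]
For every $\mu$ there is a unique radial probability measure $\mu^*$ with $u_{\mu^*}=(u_\mu)^*$. We write $|\cdot|$ for the uniform probability on $\RR/2\pi\mathbb Z$, and we define
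\begin{align*}
\HH&=\{\mu\mid |\Max_r(u_\mu)|\ge1/2\text{ for all }r>0\},\\
\HH_1&=\{\mu\in\HH\mid\mu^*(\{|z|=r\})=0\text{ for all }r>0\}.
\end{align*}

\begin{theorem}[Local large deviations for random phases]\label{thmphase}
Let $(\phi,\nu)$ be rotation invariant and $R_k=e^{i\theta_k}X^k/\|X^k\|$. The following holds for almost every sequence $(\theta_k)$.
\begin{enumerate}
\item Every measure outside $\HH$ is forbidden.
\item Every $\mu\in\mathrm{Clo}\,\HH_1$ is attainable, and
\[
\lim_{\delta\to0}\varliminf_{n\to\infty}\frac{\log\PP(\mu_n\in B(\mu,\delta))}{n^2}
=\lim_{\delta\to0}\varlimsup_{n\to\infty}\frac{\log\PP(\mu_n\in B(\mu,\delta))}{n^2}
=-I(\mu)+\frac12I(\mu^*),
\]
where the right-hand side is $-\infty$ if $I(\mu)=\infty$.
\item The set $\mathrm{Clo}\,\HH_1$ contains all radial measures, and all measures of $\HH$ with a bounded density on $\CC$.
\end{enumerate}
\end{theorem}

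Thus a change of the maximum modulus is paid for at the real rate, and the rest of the deviation at the complex rate. The first statement holds for all real amplitudes at once. It is in the spirit of Fabry's theorem, where the arguments of the coefficients locate singularities of a power series (see \cite{Ere}).

Theorem \ref{thmphase} is not a full large deviation principle: we do not determine the cost of measures in $\HH\setminus\mathrm{Clo}\,\HH_1$.

\begin{remark}[Overcrowding in the Kac case]
Fix $r,\alpha\in(0,1)$ and consider the event that at least $\alpha n$ zeros lie in $\{|z|\le r\}$. By convexity, the minimum of $I$ on this event is reached at a radial measure. For such a measure, with $F(t)=\mu(\{|z|\le t\})$,
\[
I(\mu)=\int_0^1F(t)^2\frac{dt}t+\int_1^\infty(1-F(t))^2\frac{dt}t.
\]
The minimizer is $\alpha\nu_{rS}+(1-\alpha)\nu_S$, and its contact set is $S$. With random phases the probability is therefore $r^{\alpha^2n^2/2+o(n^2)}$. In a generic basis it is $r^{\alpha^2n^2+o(n^2)}$ if $\alpha<1/2$, and it is zero for large $n$ if $\alpha>1/2$.
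\end{remark}

\subsection*{Outline of the article}

We never use the law of the zeros. We work with the potentials $\frac1n\log|P|^2$, a point of view suggested in the introduction of \cite{ZZ}, and with volumes of convex sets of polynomials, as in Berman and Boucksom \cite{BB}. The method has three parts:
\begin{enumerate}
\item express the cost of an attainable measure through a real determinant;
\item estimate this cost;
\item decide which measures are attainable.
\end{enumerate}
Section 2 gathers the notations and the classical facts. Section 3 carries out the first part for every basis and proves Theorem \ref{thmany}. Sections 4 and 5, which are independent of each other, prove Theorems \ref{thmhaar} and \ref{thmphase}.

\section{Definitions and notations}

We set $N=n+1$. The letters $f,g,h$ denote continuous real functions on $\Sp$. For a function $u$ on $\Sp$ we write $\hat u(z)=u(z)+\log(1+|z|^2)$.

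\begin{definition}[Potentials]
Let $\UU=\{G_\mu+c\mid\mu\in\mathcal M_1(\Sp),\ c\in\RR\}$, with the topology of $L^1(\omega)$. For $u=G_\mu+c$ we write $\mu_u=\mu$. The potential of a nonzero $P\in\CC_n[X]$ is
\[
\ell_P(z)=\frac1n\log|P(z)|^2-\log(1+|z|^2).
\]
It belongs to $\UU$ and its measure is $\mu_P$.
\end{definition}

We use the following classical facts, see \cite{Ran,GuZ}.
\begin{itemize}
\item[(P1)] $\UU$ is the set of functions $u\not\equiv-\infty$ such that $\hat u$ and $u(1/z)+\log(1+|z|^2)$ are subharmonic on $\CC$. We have $\mu_u=\frac1{4\pi}\Delta\hat u$ on $\CC$. The map $(\mu,c)\mapsto G_\mu+c$ is a homeomorphism, so $\UU$ is compact modulo constants.
\item[(P2)] (Hartogs' lemma.) For $Y\subset\Sp$ compact, $u\mapsto\sup_Y(u-f)$ is upper semi-continuous on $\UU$. For $Y=\Sp$ it is continuous, hence uniformly continuous by (P1). In particular $\{u\in\UU\mid u<f\}$ is open and $\{u\in\UU\mid u\le f\}$ is closed.
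\item[(P3)] Each $u=G_\mu+c$ is the strictly decreasing limit of its \emph{regularizations}
\[
f_j=c+\int\log([\cdot,w]^2+1/j)\,d\mu(w).
\]
They are continuous, and radial if $u$ is. We have $J(f_j)\to J(u)$, and any $f>u$ satisfies $f>f_j$ for large $j$.
\end{itemize}
Clearly $\|P\|^2\le e^{nJ(\ell_P)}$. With the Bernstein--Markov property this gives, uniformly in $P$,
\begin{equation}\label{BM}
\frac1n\log\|P\|^2=J(\ell_P)+o(1),\qquad \ell_P=u_{\mu_P}+\frac1n\log\|P\|^2+o(1).
\end{equation}

\begin{definition}[Energy]
For $u=G_\mu+c$ and for a continuous $f$ we set
\[
E(u)=J(u)-I(\mu)=c+\frac12\int G_\mu\,d\mu+\kappa,\qquad E[f]=\sup\{E(q)\mid q\in\UU,\ q\le f\}.
\]
\end{definition}

Thus $E(u_\mu)=-I(\mu)$. The function $E$ is upper semi-continuous and nondecreasing. If $E(p)>-\infty$, positivity of the logarithmic energy of $\mu_q-\mu_p$ gives
\begin{equation}\label{concave}
E(q)\le E(p)+\int(q-p)\,d\mu_p.
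\end{equation}
When $E(q)>-\infty$, equality holds only if $q-p$ is constant. In particular $E(q)<E(p)$ if $q\le p$ and $q\ne p$.

The supremum $E[f]$ is reached at the \emph{envelope} of $f$, which is the largest element of $\UU$ below $f$. The envelopes of the regularizations $f_j$ of $u$ lie between $u$ and $f_j$. They converge to $u$, so
\begin{equation}\label{Elim}
E[f_j]\longrightarrow E(u).
\end{equation}

\begin{definition}[Gram matrices]
Let $Q_f(P)=\int|P|^2e^{-n\hat f}d\omega$. We also write $Q_f$ for the matrix of this Hermitian form in the basis $(R_k)$. For $u\in\UU$ we set
\[
L_n(f)=\frac1{2n^2}\log\det\re Q_f,\qquad
\underline L(u)=\sup_{f>u}\varliminf_{n\to\infty}L_n(f),\qquad
\overline L(u)=\sup_{f>u}\varlimsup_{n\to\infty}L_n(f).
\]
\end{definition}

The real part is taken entrywise, so $\re Q_f$ is the matrix of the restriction of $Q_f$ to $V_n$. Note that $L_n(f)$ increases when $f$ decreases. The sub-mean value inequality on small discs gives, uniformly in $P$,
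\begin{equation}\label{BM2}
\frac1n\log Q_f(P)=\sup_{\Sp}(\ell_P-f)+o(1).
\end{equation}
The next lemma is a special case of \cite[Theorem A]{BB}. We derive it from Theorem \ref{thmZZ} to fix the normalization.

\begin{lemma}[Complex determinants]\label{lemdet}
For every continuous $f$, we have $n^{-2}\log\det Q_f\to-E[f]$.
\end{lemma}

\begin{proof}
Let $P$ be uniform on the unit sphere of $\CC_n[X]$. Its zeros have the same law as in the complex Gaussian model. Computing the volume of $\{Q_f\le1\}$ in polar coordinates, and using \eqref{BM} and \eqref{BM2}, we get
\[
(\det Q_f)^{-1}=\mathbb E\,Q_f(P)^{-N}=\mathbb E\exp\Big(-n^2\sup(u_{\mu_P}-f)+o(n^2)\Big).
\]
By Varadhan's lemma, $n^{-2}$ times the logarithm of this quantity converges to
\[
\sup_\mu\big(-\sup(u_\mu-f)-I(\mu)\big)=\sup_\mu E\big(u_\mu-\sup(u_\mu-f)\big)=E[f].\qedhere
\]
\end{proof}

\section{Large deviations for an arbitrary basis}

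\subsection{Step 1: Reduction to a determinant}

Let $\vol$ be the Lebesgue measure on $V_n$ which gives mass $1$ to the unit ball. Zeros do not change under scaling, and \eqref{BM2} compares $\{\ell_P\le f\}$ with an ellipsoid. Hence
\begin{equation}\label{vol}
\PP(\mu_n\in\mathcal A)=\vol\{\|P\|\le1,\ \mu_P\in\mathcal A\},\qquad
\vol\{\ell_P\le f\}=e^{-n^2L_n(f)+o(n^2)}.
\end{equation}

\begin{proposition}[Local bounds]\label{proplocal}
For every $\mu\in\mathcal M_1(\Sp)$,
\[
\lim_{\delta\to0}\varlimsup_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in B(\mu,\delta))\le-\underline L(u_\mu).
\]
If $\mu$ is attainable, then for every $\delta>0$,
\[
\varliminf_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in B(\mu,\delta))\ge-\overline L(u_\mu).
\]
\end{proposition}

\begin{proof}
\emph{Upper bound.} Let $f>u_\mu$. By (P2) there are $\delta,c>0$ such that $u_\lambda\le f-c$ for all $\lambda\in B(\mu,\delta)$. For large $n$, by \eqref{BM}, the conditions $\|P\|\le1$ and $\mu_P\in B(\mu,\delta)$ imply $\ell_P\le f$. We conclude with \eqref{vol}.

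\emph{Lower bound.} We show that a single polynomial with the right zeros produces a large volume of them. Write $u=u_\mu$, let $f_j$ be its regularizations and set $\eps_j=\|f_j-u\|_1>0$. Fix $\eta>0$. Since $\eps_j\to0$, we can fix $j$ such that for $q\in\UU$,
\begin{equation}\label{close}
\|q-u\|_1\le6\eps_j\quad\Longrightarrow\quad\mu_q\in B(\mu,\delta)\ \text{ and }\ J(q)\le\eta.
\end{equation}
Let $\Omega=\{P\in V_n\mid\ell_P\le f_j\}$. As $\mu$ is attainable, there are $A_n\in V_n$ of norm $1$ with $\ell_{A_n}\to u$. By (P2), $A_n\in\Omega$ for large $n$.

For $P\in\Omega$ and $t\in[0,1]$ we have $\ell_{P+tA_n}\le f_j+2/n$. Moreover, all complex numbers $x,y$ satisfy $\int_0^1\log|x+ty|\,dt\ge\log|y|-2$. Therefore, for large $n$ and all $P\in\Omega$,
\[
\int_0^1\Big\|f_j+\frac2n-\ell_{P+tA_n}\Big\|_1dt\le\|f_j-\ell_{A_n}\|_1+\frac6n\le2\eps_j.
\]
By Fubini's theorem and Markov's inequality, there is a $t$ for which the integrand is at most $4\eps_j$ on a set $\Omega'\subset\Omega$ with $\vol\Omega'\ge\frac12\vol\Omega$. By \eqref{close}, every $P\in\Omega'+tA_n$ satisfies $\mu_P\in B(\mu,\delta)$ and $\|P\|^2\le e^{\eta n}$. After rescaling, \eqref{vol} gives
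\[
\PP(\mu_n\in B(\mu,\delta))\ge\tfrac12e^{-\eta nN/2}\vol\Omega=e^{-n^2(L_n(f_j)+\eta/2+o(1))}.
\]
As $\eta$ is arbitrary, the result follows.
\end{proof}

\subsection{Step 2: Comparison with the complex case}

\begin{lemma}\label{lemmatrix}
Let $Q$ be Hermitian and let $T$ be real symmetric, with $0<T\le Q$. Then
\[
\det Q\le\det\re Q\le\frac{(\det Q)^2}{\det T}.
\]
\end{lemma}

\begin{proof}
We have $\re Q=(Q+\bar Q)/2$, so the first inequality is the concavity of $\log\det$. For the second, multiply on both sides by the real matrix $T^{-1/2}$ to reduce to $T=1$. Then $Q\ge1$ and $\bar Q\ge1$, so
\[
\det(Q+\bar Q)=\det Q\,\det(1+\bar Q^{1/2}Q^{-1}\bar Q^{1/2})\le\det Q\,\det(2\bar Q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmany}]
Since $J(\ell_P)\le\sup(\ell_P-f)+J(f)$, the estimates \eqref{BM} and \eqref{BM2} give $Q_f\ge e^{-nJ(f)-o(n)}\,\mathrm{Id}$. By Lemmas \ref{lemdet} and \ref{lemmatrix},
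\[
-\tfrac12E[f]-o(1)\le L_n(f)\le-E[f]+\tfrac12J(f)+o(1).
\]
Apply this to the regularizations of $u_\mu$. By (P3) and \eqref{Elim},
\[
\tfrac12I(\mu)\le\underline L(u_\mu)\le\overline L(u_\mu)\le I(\mu).
\]
The theorem follows from Proposition \ref{proplocal} and the compactness of $\mathcal M_1(\Sp)$.
\end{proof}

\begin{remark}[Real bases]
If the $R_k$ are real, the conjugation invariant measures are attainable and the others are forbidden. Moreover $Q_f$ is real when $f$ is conjugation invariant. Proposition \ref{proplocal} and Lemma \ref{lemdet} then give back the rate found in \cite{But}.
\end{remark}

\section{Large deviations for a generic basis}

In this section $V_n$ is the image of a fixed subspace under a Haar distributed unitary map of $\CC_n[X]$. No independence between different values of $n$ is needed.

\subsection{Step 1: Upper bound}

If we average over both the basis and the coefficients, $P_n/\|P_n\|$ is uniform on the unit sphere of $\CC_n[X]$. So the $\mathbf P$-expectation of $\PP(\mu_n\in\mathcal A)$ is the probability $\PP_\CC(\mu_n\in\mathcal A)$ of the same event for complex coefficients. By Markov's inequality and the Borel--Cantelli lemma, almost surely,
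\[
\PP(\mu_n\in\mathcal A)\le n^2\,\PP_\CC(\mu_n\in\mathcal A)\quad\text{for large }n.
\]
Apply this to the closed balls with rational radii and centers in a countable dense set. By Theorem \ref{thmZZ} and the lower semi-continuity of $I$, almost surely, for all $\mu$,
\begin{equation}\label{annealed}
\lim_{\delta\to0}\varlimsup_{n\to\infty}\frac1{n^2}\log\PP(\mu_n\in B(\mu,\delta))\le-I(\mu).
\end{equation}

\subsection{Step 2: Forbidden measures}

\begin{proposition}\label{propforb}
If $\mu\notin\ZZ$, there is $\delta>0$ such that $B(\mu,\delta)\cap\ZZ=\emptyset$ and
\[
\sum_n\mathbf P\big(\ZZ_n\cap B(\mu,\delta)\ne\emptyset\big)<\infty.
\]
\end{proposition}

We use the classical fact that a random subspace misses a set with small covering numbers. The point is that the zeros far from $K_\mu$ contribute almost nothing to these numbers.

\begin{proof}
Choose $\alpha$ with $\mu(K_\mu)<\alpha<1/2$. The complement of $K_\mu$ is open and nonempty, so it contains a point which is not an atom of $\nu$. The rotations of the sphere act linearly on $\CC_n[X]$ and preserve our assumptions, so we may suppose that this point is $\infty$.

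For $r$ small, cover $K_\mu$ by open discs $D(x_i,r)$, $1\le i\le p$, centered in $K_\mu$. Let $U'$ be their union and let $U$ be the union of the discs $D(x_i,2r)$. We take $r$ so small that $\mu(\overline U)<\alpha$. By (P2) and the Portmanteau theorem, there are $\delta,c>0$ such that all $\lambda\in B(\mu,\delta)$ satisfy
\begin{equation}\label{loc}
\lambda(\overline U)<\alpha,\qquad u_\lambda-\psi\le-2c\ \text{ on }K\setminus U'.
\end{equation}
In particular $K_\lambda\subset U'$, so $\lambda\notin\ZZ$.

Let $\Sigma_n=\{P\in\CC_n[X]\mid\|P\|=1,\ \mu_P\in B(\mu,\delta)\}$ and $m=\lfloor\alpha n\rfloor$. Every $P\in\Sigma_n$ factors as $P=AH$, where $\deg A\le m$, the polynomial $H$ has no zero in $U$, and $H(x_1)=1$. Expanding the logarithm of each linear factor of $H$, we get on $D(x_i,r)$
\[
H(z)=\exp\sum_{l\ge0}b_{i,l}\Big(\frac{z-x_i}r\Big)^l,\qquad|b_{i,l}|\le Cn2^{-l}.
\]
For $l=0$ we take the principal logarithm and use that $|x_i-\zeta|/|x_1-\zeta|$ is bounded above and below for $\zeta\notin U$.

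Sort the polynomials $H$ according to the values of the $b_{i,l}$, $l\le3\log_2n$, rounded to precision $n^{-2}$. This gives $e^{O(\log^2n)}$ classes. If $H$ and $H_0$ are in the same class, then $H_0/H=1+O(n^{-2}\log n)$ on $U'$. By \eqref{BM} and \eqref{loc}, the complement of $U'$ contributes at most $e^{-cn}$ to $\|P\|^2$. Hence, for large $n$,
\[
\|P-1_{U'}AH_0\|\le1/n\quad\text{in }L^2(e^{-n\phi}\nu).
\]
Choose one $H_0$ in each class, and project the space $1_{U'}H_0\,\CC_m[X]$ orthogonally on $\CC_n[X]$. We find that $\Sigma_n$ lies within distance $1/n$ of a union of $e^{O(\log^2n)}$ subspaces of real dimension at most $2m+2$. So $\Sigma_n$ is covered by $e^{O(\log^2n)}(3n)^{2m+2}$ balls of radius $4/n$ centered on the unit sphere. These balls do not depend on the basis.

The squared distance from a fixed unit vector to $V_n$ has law $\mathrm{Beta}(N/2,N/2)$. This distance is thus at most $t$ with probability at most $(Ct)^N$. Therefore
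\[
\mathbf P(V_n\cap\Sigma_n\ne\emptyset)\le e^{O(n)}n^{2m-N}=e^{-(1-2\alpha)n\log n+O(n)},
\]
which is summable.
\end{proof}

\subsection{Step 3: Attainable measures}

\begin{proposition}\label{propatt}
If $\mu\in\ZZ$ and $\delta>0$, there is $c>0$ such that, for large $n$,
\[
\mathbf P\big(\ZZ_n\cap B(\mu,\delta)=\emptyset\big)\le e^{-cn^2}.
\]
\end{proposition}

\begin{proof}
Let $\rho$ be the normalized restriction of $\mu$ to $K_\mu$. Since $\mu(K_\mu)\ge1/2$, we can write $\mu=(\rho+\sigma)/2$ with $\sigma\in\mathcal M_1(\Sp)$. The functions $G_\rho$ and $G_\sigma$ lie between $2G_\mu$ and $0$, so they are bounded on $K_\mu$. In particular $E(G_\rho)>-\infty$.

Let $m=\lceil n/2\rceil$. Choose deterministic polynomials $H_n$ of degree $n-m$ whose empirical measures converge to $\sigma$, and let $W_n=H_n\,\CC_m[X]$. The real dimensions of $V_n$ and $W_n$ add up to $N+2m+2>2N$, so $V_n\cap W_n\ne\{0\}$.

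Given $V_n$, let $AH_n$ be a uniform unit vector of $V_n\cap W_n$. The law of $V_n$ is invariant under the unitary maps preserving $W_n$. So, after averaging over $V_n$, the vector $AH_n$ is uniform on the unit sphere of $W_n$. It is enough to prove that the empirical measure $\lambda$ of the $m$ zeros of $A$ leaves any given neighborhood of $\rho$ with probability at most $e^{-cn^2}$.

Let $\|\cdot\|_m$ be the norm \eqref{scal} in degree $m$. With respect to the complex Gaussian model of degree $m$, the direction of $A$ has a density proportional to $(\|A\|_m/\|AH_n\|)^{2m+2}$. By \eqref{BM} and the uniform continuity of $J$, this is proportional to
\[
\exp\Big(m^2\big[J(G_\lambda)-2J(G_{(\lambda+\sigma)/2})+o(1)\big]\Big),
\]
with a uniform error term. By Theorem \ref{thmZZ} and Varadhan's lemma, $\lambda$ satisfies a large deviation principle with speed $m^2$ and rate function $\Phi-\min\Phi$, where
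\[
\Phi(\lambda)=-E(G_\lambda)+2J(G_{(\lambda+\sigma)/2}).
\]
As $\rho$ is carried by $K_\mu\subset K$, we have $2J(G_{(\lambda+\sigma)/2})\ge\int(G_\lambda+G_\sigma-2\psi)\,d\rho$, with equality for $\lambda=\rho$. If $\lambda\ne\rho$ and $\Phi(\lambda)<\infty$, the strict form of \eqref{concave} gives
\[
\Phi(\lambda)-\Phi(\rho)\ge E(G_\rho)-E(G_\lambda)+\int(G_\lambda-G_\rho)\,d\rho>0.
\]
So $\rho$ is the only minimizer of $\Phi$. As $\Phi$ is lower semi-continuous on a compact space, this gives the required bound.
\end{proof}

\subsection{Step 4: Conclusion}

\begin{proof}[Proof of Theorem \ref{thmhaar}]
By Proposition \ref{propforb} the complement of $\ZZ$ is open, and it is a countable union of balls given by this proposition. By the Borel--Cantelli lemma, almost surely, all its elements are forbidden. By Proposition \ref{propatt}, almost surely, a countable dense subset of $\ZZ$ consists of attainable measures. The attainable measures form a closed set, so it contains $\ZZ$. The Hausdorff convergence follows by compactness.

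The large deviations lower bound is now given by Theorem \ref{thmany}. The local upper bound is \eqref{annealed} on $\ZZ$, and it is trivial at forbidden measures. It implies the upper bound for closed sets because $\mathcal M_1(\Sp)$ is compact.
\end{proof}

\section{Large deviations for monomials with random phases}

By (P1), $u\in\UU$ implies $u^*\in\UU$. By rotation invariance $J(u^*)=J(u)$. So $\mu^*$ is well defined and $I(\mu^*)=-E(u_\mu^*)\le I(\mu)$. In view of Proposition \ref{proplocal}, the formula to prove for $u=u_\mu$ is
\begin{equation}\label{goal}
\underline L(u)=\overline L(u)=-E(u)+\tfrac12E(u^*).
\end{equation}
The space $V_n$ and the sets $\HH$ and $\HH_1$ do not depend on $(\phi,\nu)$. Changing $(\phi,\nu)$ adds a constant $c$ to $E$, and multiplies $\det Q_f$ and $\det\re Q_f$ by the same factor. By Lemma \ref{lemdet} this factor is $e^{-cn^2+o(n^2)}$, so each term of \eqref{goal} changes by $-c/2$. \emph{We may therefore work in the Kac case}, where $R_k=e^{i\theta_k}X^k$.

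Let $\Theta=\mathrm{diag}(e^{i\theta_0},\dots,e^{i\theta_n})$ and let $M_f$ be the matrix of the form $Q_f$ in the basis $(X^k)$. Then $Q_f=\Theta^*M_f\Theta$. We write $M_\Lambda$ for the principal submatrix of $M$ indexed by $\Lambda\subset\{0,\dots,n\}$.

\subsection{Step 1: Removing the phases}

We use Gurvits' inequality \cite{Gur}, in the non-homogeneous form given by \cite[Theorem 1.1]{AO}. Let $p(t_0,\dots,t_n)$ be a polynomial with nonnegative coefficients which does not vanish when all the $t_k$ have positive imaginary part. Then its coefficient of $t_0\cdots t_n$ is at least $e^{-N}\inf_{t>0}p(t)/(t_0\cdots t_n)$.

\begin{lemma}\label{lemcap}
For a positive definite Hermitian matrix $M$ of size $N$, let
\[
\capa(M)=\inf\Big\{\frac{\det(M+T)^2}{\det T}\ \Big|\ T=\mathrm{diag}(t_0,\dots,t_n)>0\Big\}.
\]
The infimum can be restricted to numbers $t_k$ lying between the extreme eigenvalues of $M$. There is a universal constant $C_0$ such that
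\[
\mathbf P\big(\det\re(\Theta^*M\Theta)<e^{-C_0N}\capa(M)\big)\le e^{-N}.
\]
\end{lemma}

\begin{proof}
As a function of $t_k$ alone, $\det(M+T)$ is proportional to $t_k+b$, where the Schur complement $b$ lies between the smallest eigenvalue of $M$ and $M_{kk}$. The function $(t+b)^2/t$ is minimal at $t=b$. Optimizing the variables one after the other proves the first claim.

Let $Y=2^N\det\re(\Theta^*M\Theta)=\det(M+\Theta^2\bar M\Theta^{-2})$. In the Laplace expansion of this determinant of a sum, only the principal minors survive the average over the phases:
\[
\mathbf EY=\sum_\Lambda\det M_\Lambda\,\det M_{\Lambda^c}.
\]
This is the coefficient of $t_0\cdots t_n$ in $\det(M+T)^2$. This polynomial has nonnegative coefficients, and $M+T$ is invertible when the $t_k$ have positive imaginary parts. By Gurvits' inequality, $\mathbf EY\ge e^{-N}\capa(M)$.

As a function of a single phase, $Y$ is positive and has the form $x+y\cos(2\theta_k-\theta')$ with $0\le y\le x$. It is therefore at least $x\cos^2(\theta_k-\theta'/2)$, and the average of $Y^{-1/4}$ over $\theta_k$ is at most $Cx^{-1/4}$. Partial averages of $Y$ have the same form in the remaining phases. By induction, $\mathbf EY^{-1/4}\le C^N(\mathbf EY)^{-1/4}$. Markov's inequality ends the proof.
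\end{proof}

\subsection{Step 2: Forbidden measures}

\begin{lemma}\label{lemarc}
Let $\Gamma\subset\RR/2\pi\mathbb Z$ be a finite union of closed arcs with rational endpoints, with $|\Gamma|\ge1/2$. Let $M$ be the matrix of the form $\int_\Gamma|P(e^{it})|^2\frac{dt}{2\pi}$ in the basis $(X^k)$. Almost surely, for every such $\Gamma$, we have $\det\re(\Theta^*M\Theta)\ge e^{-C_0N}$ for large $n$.
\end{lemma}

\begin{proof}
There are countably many $\Gamma$, so by Lemma \ref{lemcap} it suffices to prove that $\capa(M)\ge1$. Since $0<M\le1$, we may take $t_k\le1$. For the same reason there is a random subset $\mathcal X$ of $\{0,\dots,n\}$ which contains each $\Lambda$ with probability $\det M_\Lambda$, namely the determinantal process with kernel $M$ \cite[Chapter 4]{HKPV}. By Jensen's inequality,
\[
\det(M+T)=\sum_\Lambda\det M_\Lambda\prod_{k\notin\Lambda}t_k\ge\mathbb E\prod_{k\notin\mathcal X}t_k\ge\prod_kt_k^{1-|\Gamma|}\ge(\det T)^{1/2}.\qedhere
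\]
\end{proof}

We also need the Tur\'an--Nazarov inequality \cite{Naz}. There is a universal $C\ge2$ such that, if $|\Gamma|\ge1/2$ and $A=\sum c_kX^k$ has at most $m$ nonzero terms, then $\sum|c_k|\le C^m\sup_{t\in\Gamma}|A(e^{it})|$.

\begin{proof}[Proof of Theorem \ref{thmphase}, part 1]
We work on the event of Lemma \ref{lemarc}. Suppose that $|\Max_r(u_\mu)|<1/2$ and that $\mu$ is not forbidden. Along a subsequence, there are $P=\sum b_kX^k\in V_n$ of norm $1$ with $\mu_P\to\mu$. The map $P(X)\mapsto P(rX)$ preserves $V_n$, so we may assume $r=1$.

We have $\max_S\hat u_\mu=0$, and the open set $\{t\mid\hat u_\mu(e^{it})<0\}$ has measure greater than $1/2$. It contains a set $\Gamma$ as in Lemma \ref{lemarc}. By \eqref{BM} and (P2) there are $c,\rho>0$ such that, for large $n$,
\begin{equation}\label{small}
|P(e^\zeta)|\le e^{-cn}\quad\text{whenever }|\zeta-it|\le\rho\text{ for some }t\in\Gamma.
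\end{equation}
From this one polynomial we build a large subspace of polynomials which are small on $\Gamma$. Let $m=\lfloor\eps n\rfloor$, where $\eps\in(0,\rho)$ is a small constant. For a real polynomial $q(x)=\sum_{l<m}q_lx^l$, set
\[
P^q=\sum_kq(k/n)\,b_kX^k\in V_n.
\]
Then $P^q(e^\zeta)=\sum_lq_ln^{-l}\partial_\zeta^l[P(e^\zeta)]$. Since $l!\le(n\rho)^l$ for $l<m$, Cauchy's estimates and \eqref{small} give
\begin{equation}\label{cauchy}
\sup_{t\in\Gamma}|P^q(e^{it})|\le e^{-cn}\sum_l|q_l|.
\end{equation}

Let $k_1<\dots<k_m$ be the indices of the $m$ largest $|b_k|$, and let $\beta=\min_j|b_{k_j}|$. The Tur\'an--Nazarov inequality for $\sum_jb_{k_j}X^{k_j}$ gives $N^{-1/2}\le C^m(e^{-cn}+N\beta)$. If $\eps$ is small, this forces $\beta\ge C^{-2m}$ for large $n$. Hence $|q(k_j/n)|\le C^{2m}\|P^q\|$ for each $j$. By Lagrange interpolation at the points $k_j/n$,
\[
\sum_l|q_l|\le C^{2m}\|P^q\|\sum_{j=1}^m\frac{(2n)^{m-1}}{(j-1)!\,(m-j)!}\le\Big(\frac{4eC^2n}m\Big)^m\|P^q\|.
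\]
In particular $q\mapsto P^q$ is injective. For $\eps$ small the last factor in front of $\|P^q\|$ is at most $e^{cn/2}$.

With \eqref{cauchy}, we see that $\re(\Theta^*M\Theta)$ has at least $m$ eigenvalues not exceeding $e^{-cn}$. The others are at most $1$, so its determinant is at most $e^{-cmn}$. This contradicts Lemma \ref{lemarc}.
\end{proof}

\subsection{Step 3: Computation of the capacity}

We use the coordinates $z=e^{s/2+it}$. If $w\in\UU$ is radial, then $\hat w$ is a convex function of $s$. It is $C^1$ if and only if $\mu_w$ charges no circle $\{|z|=r\}$. If $w$ is also bounded, it is continuous on $\Sp$, the derivative $\hat w'$ increases from $0$ to $1$, and $\mu_w=\hat w''(ds)\otimes\frac{dt}{2\pi}$.

For a radial continuous $g$, we define a continuous convex function on $[0,1]$ by
\[
\tau_g(x)=\sup_{s\in\RR}\,(xs-\hat g(s)).
\]
By \eqref{BM2}, the matrix $M_g$ is diagonal with entries $e^{n\tau_g(k/n)+o(n)}$, uniformly in $k$. Lemma \ref{lemdet} gives
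\begin{equation}\label{legendre}
E[g]=-\int_0^1\tau_g(x)\,dx.
\end{equation}
Since $Q_g=M_g$ is real, Lemmas \ref{lemdet} and \ref{lemmatrix} give $L_n(f)\le-E[f]+\frac12E[g]+o(1)$ whenever $f\le g$. Take $g=g_j$ and $f=f_j\wedge g_j$, where $f_j$ and $g_j$ are the regularizations of $u$ and $u^*$. We obtain half of \eqref{goal}, for every choice of the phases:
\begin{equation}\label{half}
\overline L(u)\le-E(u)+\tfrac12E(u^*)\qquad\text{if }E(u)>-\infty.
\end{equation}

For the other half we must bound $\capa(M_f)$ from below. The difficulty is that most diagonal matrices are not of the form $M_g$. For $\tau\in\RR^N$ we set
\[
\Psi_n^f(\tau)=\frac1{n^2}\log\det\big(M_f+\mathrm{diag}(e^{n\tau_k})\big),\qquad\langle\tau\rangle=\frac1n\sum_k\tau_k.
\]
A function on $[0,1]$ is identified with the vector of its values at the points $k/n$. The expansion in principal minors shows that $\Psi^f_n$ is convex and that
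\begin{equation}\label{lip}
\Psi_n^f(\tau')\le\Psi_n^f(\tau)+\langle(\tau'-\tau)_+\rangle.
\end{equation}
For radial $g$ we have $M_{f\wedge g}\le M_f+M_g\le2M_{f\wedge g}$, so Lemma \ref{lemdet} gives
\begin{equation}\label{roof}
\Psi_n^f(\tau_g)\longrightarrow-E[f\wedge g].
\end{equation}

\begin{definition}[Regular potentials]
Let $a\in(1/2,1]$. We say that $v\in\UU$ is $a$-regular if $v$ is bounded, $\widehat{v^*}$ is a $C^1$ function of $s$, and the interior of $\Max_r(v)$ has measure at least $a$ for every $r>0$.
\end{definition}

\begin{lemma}[Mass on the set of maxima]\label{lemmass}
Let $p$ be $a$-regular and $w=p^*$. For every continuous $\xi\ge0$ on $[0,1]$,
\[
\int_{\{p=w\}}\xi(\hat w'(s))\,d\mu_p\ge a\int_0^1\xi(x)\,dx.
\]
\end{lemma}

\begin{proof}
Fix an open arc $\Gamma$. By upper semi-continuity, the set $Y$ of those $s$ for which $p=w$ on $\{s\}\times\Gamma$ is closed. We claim that $\mu_p=\mu_w$ on $Y\times\Gamma$.

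Let $\chi\ge0$ be smooth and supported in $\Gamma$, and let $F(s)=\int(w-p)(s,t)\chi(t)\frac{dt}{2\pi}$. This function is nonnegative and vanishes on $Y$. It is continuous, because $\int\log[e^{s/2+it},\zeta]\chi(t)dt$ is jointly continuous in $(s,\zeta)$. In our coordinates $\mu_p=(\partial_s^2+\frac14\partial_t^2)\hat p\,\frac{ds\,dt}{2\pi}$. Hence, as distributions,
\[
F''=\gamma-\frac14\Big(\int(w-p)\chi''\frac{dt}{2\pi}\Big)ds,
\]
where $\gamma$ is the projection of $\chi\cdot(\mu_w-\mu_p)$ on the $s$-axis. The last term vanishes on $Y$.

So $F''$ is a measure, and it has no positive atom because $\mu_w$ charges no circle. At $s\in Y$ the function $F$ is minimal, so $F'(s-)\le0\le F'(s+)$. It follows that both derivatives are zero. Thus $F''$ gives mass zero to every closed interval with endpoints in $Y$, and to every bounded component of the complement of $Y$. Its restriction to $Y$ is therefore zero, and so is that of $\gamma$. As $\chi$ is arbitrary, the claim follows.

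Taking the union over the arcs with rational endpoints, we find that $\mu_p=\mu_w$ on a subset of $\{p=w\}$ which fills a proportion at least $a$ of each circle. It remains to note that $\hat w'$ pushes $\mu_w$ forward to the Lebesgue measure on $[0,1]$.
\end{proof}

\begin{proposition}\label{propPsi}
Let $v$ be $a$-regular and $w=v^*$. Let $v\le f\le g$, with $g$ radial. For every $C>0$,
\[
\varliminf_{n\to\infty}\ \inf_{\tau\in[-C,C]^N}\big(\Psi_n^f(\tau)-a\langle\tau\rangle\big)\ge-E[f]+aE(w)-\big(E[g]-E(w)\big).
\]
\end{proposition}

\begin{proof}
We write $\Psi_n=\Psi_n^f$, and we treat larger and larger classes of $\tau$.

\medskip\noindent$\bullet$ \textbf{Continuous functions above $\tau_w$.} Let $\xi\ge0$ be continuous on $[0,1]$. We prove that
\begin{equation}\label{above}
\varliminf\Psi_n(\tau_w+\xi)\ge-E[f]+a\int_0^1\xi.
\end{equation}
Let $p$ be the envelope of $f\wedge w$. Then $v\le p\le w$, so $p^*=w$ and $p$ is $a$-regular. By \eqref{roof}, $\Psi_n(\tau_w)\to-E(p)$.

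For $\lambda\in(0,1)$, the function $g_\lambda=w-\lambda\,\xi(\hat w')$ is radial and continuous on $\Sp$. If $q\in\UU$ and $q\le f\wedge g_\lambda$, then $q\le p$ everywhere, and $q-p\le-\lambda\xi(\hat w')$ on $\{p=w\}$. By \eqref{roof}, \eqref{concave} and Lemma \ref{lemmass},
\[
\lim\Psi_n(\tau_{g_\lambda})=-E[f\wedge g_\lambda]\ge-E(p)+\lambda a\int_0^1\xi.
\]
Fix $x\in(0,1)$ and let $s_\lambda$ maximize $xs-\hat g_\lambda(s)$. Then $\tau_{g_\lambda}(x)\le\tau_w(x)+\lambda\xi(\hat w'(s_\lambda))$. As $\lambda\to0$, the points $s_\lambda$ stay bounded, and they accumulate only at maximizers of $xs-\hat w(s)$, where $\hat w'=x$. Thus $\xi(\hat w'(s_\lambda))\to\xi(x)$. By dominated convergence, $\int_0^1(\tau_{g_\lambda}-\tau_w-\lambda\xi)_+=o(\lambda)$. With \eqref{lip} we get
\[
\varliminf\Psi_n(\tau_w+\lambda\xi)\ge-E(p)+\lambda a\int_0^1\xi-o(\lambda).
\]
By convexity, $\Psi_n(\tau_w+\xi)\ge\Psi_n(\tau_w)+\lambda^{-1}[\Psi_n(\tau_w+\lambda\xi)-\Psi_n(\tau_w)]$. We let $n\to\infty$ and then $\lambda\to0$. Since $E(p)\le E[f]$, this proves \eqref{above}.

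\medskip\noindent$\bullet$ \textbf{Continuous functions.} Let $\tau$ be continuous. Since $M_f\ge M_g$, we have $\Psi_n(\tau)\ge\Psi_n(\tau\vee\tau_g)-o(1)$. Since $g\ge w$, we have $\tau_g\le\tau_w$. By \eqref{lip} and \eqref{legendre},
\[
\Psi_n(\tau)\ge\Psi_n(\tau\vee\tau_w)-\big(E[g]-E(w)\big)-o(1).
\]
We apply \eqref{above} to $\xi=(\tau-\tau_w)_+$, whose integral is at least $\int_0^1\tau+E(w)$. This gives the announced bound for this fixed $\tau$. By \eqref{lip} and the Arzel\`a--Ascoli theorem, the bound is uniform over the functions bounded by $C$ with a given Lipschitz constant.

\medskip\noindent$\bullet$ \textbf{Arbitrary vectors.} We use the fact that multiplication by $X$ shifts the coefficients. Fix $\eps>0$. If $\deg P\le n-j$, then $\ell_{X^jP}-\ell_P=\frac jn\log|z|^2$, which has $L^1$ norm $O(j/n)$. By (P2) and \eqref{BM2}, there is $\eta\in(0,\eps)$ such that, for large $n$, all $j\le\eta n$ and all such $P$,
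\begin{equation}\label{shift}
e^{-\eps n}Q_f(P)\le Q_f(X^jP)\le e^{\eps n}Q_f(P).
\end{equation}
Let $\tau\in[-C,C]^N$ and let $\tau^{(j)}_k=\tau_{k+j}$, with indices modulo $N$. The function $u\mapsto\sup(u-f)-J(u)$ is bounded on $\UU$. By \eqref{BM} and \eqref{BM2}, the matrices defining $\Psi_n(\tau)$ and $\Psi_n(\tau^{(j)})$ thus have their spectra in $[e^{-C'n},e^{C'n}]$, where $C'$ depends only on $f$ and $C$.

Delete the first $j$ rows and columns of the first matrix, and the last $j$ rows and columns of the second. This changes each log-determinant by at most $C'jn$. By \eqref{shift}, the remaining Hermitian forms are within a factor $e^{\eps n}$ of each other. Hence
\[
|\Psi_n(\tau^{(j)})-\Psi_n(\tau)|\le(2+2C')\eps\qquad\text{for }0\le j\le\eta n.
\]
Let $\tilde\tau$ be the average of these $\tau^{(j)}$. By convexity, $\Psi_n(\tau)\ge\Psi_n(\tilde\tau)-(2+2C')\eps$. Moreover $\langle\tilde\tau\rangle=\langle\tau\rangle$, and $\tilde\tau$ comes from a $(2C/\eta)$-Lipschitz function bounded by $C$. The previous case applies, and we let $\eps\to0$.
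\end{proof}

\begin{proposition}\label{proplow}
Almost surely, the following holds for all $a$, all $a$-regular $v$ and all continuous $f,g,h$ such that $v\le f\le g$, $h\le f$ and $g$ is radial:
\begin{equation}\label{low}
\varliminf_{n\to\infty}L_n(h)\ge-\frac1{2a}E[f]-\Big(1-\frac1{2a}\Big)E[h]+\frac12E(v^*)-\big(E[g]-E(v^*)\big).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{lemcap}, almost surely, $L_n(h)\ge\frac1{2n^2}\log\capa(M_h)-o(1)$ for all $h$ in a countable dense set of continuous functions. Both $L_n(h)$ and $\frac1{2n^2}\log\capa(M_h)$ are Lipschitz in $h$ for the uniform norm, uniformly in $n$. So this holds for all $h$. By the first part of the same lemma, there is $C$ depending on $h$ such that
\[
L_n(h)\ge\inf_{\tau\in[-C,C]^N}\Big(\Psi_n^h(\tau)-\frac12\langle\tau\rangle\Big)-o(1).
\]
We have $\Psi_n^h\ge\Psi_n^f$, and also $\Psi_n^h\ge-E[h]-o(1)$ by Lemma \ref{lemdet}. We combine these two bounds with weights $\frac1{2a}$ and $1-\frac1{2a}$, and we apply Proposition \ref{propPsi}. As $\frac1{2a}\le1$ and $E[g]\ge E(v^*)$, we obtain \eqref{low}.
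\end{proof}

\subsection{Step 4: Attainable measures and their cost}

We now work on the event of Proposition \ref{proplow}.

\begin{lemma}\label{lemreg}
If $v$ is $a$-regular, then $\mu_v$ is attainable.
\end{lemma}

\begin{proof}
We show that the potentials below $v$ and different from it cannot account for the volume guaranteed by \eqref{half}. Let $\gamma=-E(v)+\frac12E(v^*)$, and let $q\in\UU$ with $q\le v$ and $q\ne v$. Let $h_j,f_j,g_j$ be the regularizations of $q,v,v^*$. Apply \eqref{low} to $g=g_j$, $f=f_j\wedge g_j$ and $h=h_j\wedge f$, and let $j\to\infty$. Since $a>1/2$,
\[
\underline L(q)\ge\gamma+\Big(1-\frac1{2a}\Big)\big(E(v)-E(q)\big)>\gamma.
\]
Call an open set $O\subset\UU$ \emph{negligible} if $\varlimsup n^{-2}\log\vol\{\ell_P\in O\}<-\gamma$. By (P2) and \eqref{vol}, each such $q$ has a negligible neighborhood. The set $\{J<-b\}$ with $b=2|\gamma|+1$ is also negligible, since $\|P\|^2\le e^{nJ(\ell_P)}$.

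Let $O_v$ be any open neighborhood of $v$. The compact sets $\{q\in\UU\mid q\le f_j,\ J(q)\ge-b\}$ decrease to $\{q\in\UU\mid q\le v,\ J(q)\ge-b\}$. So, for some $j$, the set $\{q\in\UU\mid q\le f_j\}$ is covered by $O_v$ and finitely many negligible sets. On the other hand, \eqref{vol} and \eqref{half} give $\vol\{\ell_P\le f_j\}\ge e^{-\gamma n^2-o(n^2)}$. Hence, for all large $n$, some $P\in V_n$ has $\ell_P\in O_v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmphase}, part 2]
For $\eps\in(0,1)$ and an upper semi-continuous $v$, set
\[
v^\eps(z)=\eps\log\Big(e^{-1/\eps^2}+\max_{|t|\le\eps}e^{v(e^{it}z)/\eps}\Big).
\]
This operation is monotone, $v^\eps\ge\max(v,-1/\eps)$, and $f^\eps\to f$ uniformly for continuous $f$. By (P1) it preserves $\UU$. By (P3), $v^\eps\to v$ in $\UU$ as $\eps\to0$. We have $(v^\eps)^*=(v^*)^\eps$, and $\Max_r(v^\eps)$ contains the $\eps$-neighborhood of $\Max_r(v)$. So if $\mu_v\in\HH_1$, then $v^\eps$ is $a$-regular with $a=\frac12+\frac\eps\pi$. The attainable measures form a closed set, so Lemma \ref{lemreg} shows that it contains $\mathrm{Clo}\,\HH_1$.

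Let $\mu\in\mathrm{Clo}\,\HH_1$ and $u=u_\mu$. If $I(\mu)=\infty$, the formula follows from Theorem \ref{thmany} and the lower semi-continuity of $I$. Otherwise, by \eqref{half}, it remains to bound $\underline L(u)$ from below.

Take $v_i\to u$ with $\mu_{v_i}\in\HH_1$, and let $u<f\le g$ with $g$ radial. Choose $h$ with $u<h<f$, and then $\eps$ with $h^\eps\le f$. By (P2), $v_i<h$ for large $i$, so $v_i^\eps\le f$.

The functions $w_i=(v_i^\eps)^*$ are radial and uniformly bounded, and the $\hat w_i$ are convex in $s$. Along a subsequence they converge, locally uniformly in $s$ and in $L^1$, to a radial $w\in\UU$. As $w_i\ge v_i$, we have $w\ge u$, hence $w\ge u^*$. The functions $\tau_{w_i}$ converge boundedly to $\tau_w$ on $(0,1)$. By \eqref{legendre}, $E(w_i)\to E(w)\ge E(u^*)$.

We apply \eqref{low} to $v_i^\eps$, with $f$ in place of $h$, and let $i\to\infty$:
\[
\varliminf_{n\to\infty}L_n(f)\ge-E[f]+\tfrac32E(u^*)-E[g].
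\]
Finally we take $g=g_j$ and $f=f_j\wedge g_j$, where $f_j$ and $g_j$ are the regularizations of $u$ and $u^*$. By \eqref{Elim} we get $\underline L(u)\ge-E(u)+\frac12E(u^*)$. This proves \eqref{goal}, and Proposition \ref{proplocal} concludes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmphase}, part 3]
A radial measure is a limit of radial measures with a density, and these belong to $\HH_1$.

Let now $\mu\in\HH$ have a bounded density. Write $u=u_\mu$ and $w=u^*$. Then $\hat u$ is $C^1$ on $\CC$. Wherever $u(s,t)=w(s)$, the derivative $\partial_s\hat u(s,t)$ lies between $\hat w'(s-)$ and $\hat w'(s+)$. Fix $s_0$, and let $s$ tend to $s_0$ from the right and from the left. By Fatou's lemma, the two closed sets
\[
\{t\mid\partial_s\hat u(s_0,t)=\hat w'(s_0+)\}\quad\text{and}\quad\{t\mid\partial_s\hat u(s_0,t)=\hat w'(s_0-)\}
\]
have measure at least $1/2$. As the circle is connected, they intersect. So $\hat w$ is differentiable at every $s_0$, and $\mu\in\HH_1$.
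\end{proof}

\end{document}
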